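\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{ex}{Example}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Secure Distributed Storage: Asymptotically Minimal Encoders for Optimal Threshold Schemes and MDS Codes of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file is stored on $T$ servers so that any $\tau$ of them can recover it and any $\tau-1$ of them learn at most a fraction $\alpha$ of it. We ask how many two-input gates the encoder needs when the share size and the local randomness are exactly optimal. For $T\to\infty$, $\tau/T\to q\in(0,1)$, and files of $2^{o(T)}$ bits, we show that the minimum tends to $\max(2-q,\,3/2+q,\,3q)$ gates per stored bit. Specifically, we prove (i) a converse for arbitrary Boolean circuits, and (ii) the existence of matching encoders that use only XOR gates, for files of polynomial size. The same formula gives the minimal encoding cost of MDS array codes with subexponential block size. In particular, in this regime the cheapest $k\times k$ block MDS matrices cost $4+o(1)$ XORs per input bit as $k\to\infty$.
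\end{abstract}

\section{Introduction}
In threshold secret sharing \cite{shamir}, no share can be shorter than the secret. Chou and Kliewer determined how much storage and randomness are saved if colluding servers may learn a fraction $\alpha$ of the file, first when all $T$ servers take part in recovery \cite{ck20}, and then for any recovery threshold $\tau$ \cite{ck24}. In the first case they reached these limits with XOR operations, and they left an XOR-based threshold scheme as an open problem \cite{ck20}. Every linear scheme in characteristic two can be written with XORs, so the substance of this problem is how \emph{few} operations suffice.

Schemes that meet the limits exactly are maximum distance separable (MDS) array codes, for which the same question was raised in \cite{plank}. The known bounds are far apart. Reed--Muller transforms give $\lfloor\log_2 r\rfloor+1$ XORs per data bit for very long codes with $r$ parities \cite{yu}. The linear-size circuits of \cite{druk,cramer} require a gap between the privacy and recovery thresholds. Superconcentrators \cite{valiant} give exact thresholds with a linear number of operations \cite{li}, but these are operations in a large field. On the converse side, the $4k-o(k)$ bound of Lev and Valiant \cite{lev} for superconcentrators applies to $k\times k$ MDS matrices when operations on whole words are counted. It does not carry over to circuits that mix bits of different words, as explained in \cite{wang}. For such circuits, the best general bound that we know tends to $9/4$ XORs per input bit \cite{wang}.

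We close this gap to first order, at every rate $q\in(0,1)$, for shares whose length is subexponential in the number of servers. The minimal number of gates per stored bit tends to
\begin{align}\label{eqc}
c(q)\triangleq\max\left(2-q,\ \tfrac32+q,\ 3q\right).
\end{align}
The three terms are active on $(0,\frac14]$, $[\frac14,\frac34]$, and $[\frac34,1)$, respectively. Nonlinear gates do not lower the cost, and systematic encoding does not raise it.

As an illustration, take $q=1/2$. The core of our encoder maps $x_1,\dots,x_N$ to about $2N$ stored bits
\begin{align*}
A_i&\triangleq x_i\oplus x_{i+1},\\
B_i&\triangleq B_{i-1}\oplus x_{j(i,1)}\oplus x_{j(i,2)}\oplus x_{j(i,3)},
\end{align*}
where the indices $j(\cdot,\cdot)$ are random and each value occurs three times. These bits are dealt to the servers at random, and they cost $2=c(1/2)$ XORs each on average. We show that delays, which are free, and a vanishing fraction of extra gates turn this system of equations into an exact MDS code. With $\alpha=1/4$, for instance, a majority threshold then costs $(3/2+o(1))T$ XORs per file bit.

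The core belongs to the family of accumulator-based codes that achieve the erasure capacity with bounded complexity \cite{psu,ps}. We analyze it with the matching method of \cite{bls}, and we use delays as coefficients as in \cite{sung}. The converse starts from Valiant's disjoint-paths argument \cite{valiant} and then exploits short cycles, an idea also used in lower bounds for explicit operators such as that of Sergeev (see the references in \cite{wang}). What is new is the formula \eqref{eqc}, its proof for all Boolean circuits, and a code family that attains it at every rate.

Section \ref{secs} sets up the model, Section \ref{secres} lists the results, and Section \ref{secCS} describes the codes. Section \ref{secconcl} discusses what remains open. All proofs are in the appendices.

\section{Problem statement}\label{secs}
Notation: $\llbracket a,b\rrbracket$ is the set of integers from $a$ to $b$, $[a]^+\triangleq\max(0,a)$, and logarithms are in base two.

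The file $F$ is uniform over $\{0,1\}^{|F|}$. Let $1\leq z<\tau\leq T$ and $\alpha\in[0,1]$. The open problem of \cite{ck20} concerns $z=\tau-1$.

\begin{defn}
A $(\lambda,\rho)$ coding scheme maps $F$ and an independent uniform sequence $R\in\{0,1\}^\rho$ to shares $M_1,\dots,M_T\in\{0,1\}^\lambda$ such that, for $\cS\subseteq\llbracket1,T\rrbracket$,
\begin{align}
H(F|M_{\cS})&=0 &&\text{if }|\cS|\geq\tau,\label{eqdec}\\
I(F;M_{\cS})&\leq\alpha|F| &&\text{if }|\cS|\leq z.\label{eqpriv}
\end{align}
It is \emph{optimal} if
\begin{align}\label{eqopt}
\frac{\lambda}{|F|}=\max\left(\frac{1-\alpha}{\tau-z},\frac1\tau\right),\qquad \rho=\tau\lambda-|F|.
\end{align}
\end{defn}
These are the smallest possible values of $\lambda$ and $\rho$ \cite[Th.~2]{ck24}.

\begin{defn}
An $(n,k,w)$ MDS code maps $kw$ input bits to $n$ blocks of $w$ bits so that any $k$ blocks determine the input. It is systematic if the first $k$ blocks are the input.
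\end{defn}
A systematic linear code is MDS if and only if all square block submatrices of its parity matrix are invertible. Such a matrix is called a block MDS matrix.

An encoder is an acyclic circuit whose gates compute arbitrary functions of two bits. Wires, fan-out, negations, and constants are free. We wish to minimize the number $g$ of gates.

\section{Main results}\label{secres}
\begin{thm}[Minimal number of gates]\label{thconv}
For every $\epsilon>0$ there is $\delta>0$ such that, if $\log(nw)\leq\delta\min(k,n-k)$ and $0<k<n$, then every encoder of an $(n,k,w)$ MDS code satisfies
\[ g\geq\big(c(k/n)-\epsilon\big)\,nw. \]
\end{thm}

\begin{thm}[Achievability]\label{thach}
Let $n\to\infty$ and $k/n\to q\in(0,1)$. For all large $n$, there exists a systematic linear $(n,k,w)$ MDS code with $w\leq n^{40}$ and an encoder made of
\[ g\leq\big(c(q)+o(1)\big)\,nw \]
XOR gates.
\end{thm}
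For $n=2k$, the two theorems give the cost $(4+o(1))kw$ for block MDS matrices stated in the abstract.

\begin{thm}[Rate, privacy, and complexity]\label{thstor}
Fix a rational $\alpha\in[0,1]$. Let $T\to\infty$ and $\tau/T\to q\in(0,1)$, and define
\[ \Gamma\triangleq\max\left(2T-\tau,\tfrac{3T}2+\tau,3\tau\right)\max\left(\tfrac{1-\alpha}{\tau-z},\tfrac1\tau\right). \]
\begin{enumerate}
\item Encoders of optimal schemes with $\log|F|=o(T)$ satisfy $g/|F|\geq(1-o(1))\Gamma$.
\item If $\tau-z=o(T)$, then there exist optimal schemes with $|F|\leq T^{O(1)}$ whose encoders use only XOR gates and satisfy $g/|F|\leq(1+o(1))\Gamma$.
\end{enumerate}
\end{thm}

\section{Coding scheme}\label{secCS}
\subsection{Preliminaries}
A \emph{labeled graph} $G$ is a bipartite multigraph whose two sides are called variables and checks. Some nodes, the \emph{terminals}, carry a label in $\llbracket1,n\rrbracket$, and the others are \emph{inner}. The \emph{valence} $d(v)$ of a node is its degree, plus one if it is a terminal. Define
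\[ X\triangleq\sum_{\text{checks }v}(d(v)-2),\qquad Y\triangleq\sum_{\text{variables }v}(d(v)-2). \]
An inner check states that its neighbors sum to zero. A terminal variable is stored in the block given by its label, and a terminal check stores there the sum of its neighbors. Thus $X$ is the number of additions needed to use every equation once.

A \emph{pattern} is a set $\cS$ of $k$ labels. The graph $G_{\cS}$ is obtained by deleting the terminal variables with label in $\cS$ and the terminal checks with label outside $\cS$. Its nodes are said to be \emph{present}. It describes the system to be solved when the blocks in $\cS$ are known.

We describe the code for $q\geq1/2$. Lower rates will follow by transposition. Let $p\triangleq1-q$, $\theta\triangleq p/q\in(0,1]$, and
\begin{align}\label{eqpar}
\mu\triangleq\tfrac12[3\theta-1]^+,\quad \omega\triangleq3(\theta-\mu),\quad \beta\triangleq1-\tfrac23\omega.
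\end{align}
Then $\mu+\omega\leq1$, with equality if $\theta\geq1/3$, and
\begin{align}\label{eqbal}
q(\mu+\omega+\beta)=1,\qquad q(\mu+2\omega+3\beta)=c(q).
\end{align}
Let $N\triangleq n^4$, and fix a large integer $s$. Random choices below are uniform and independent unless stated otherwise.

\subsection{Coding Scheme}
\noindent\textbf{Step 1} (Core). Place $N$ inner variables in a row. Each gap between consecutive variables receives a terminal check with probability $\mu$, an inner \emph{pair check} with probability $\omega$, and nothing otherwise. A check in a gap is joined to the two variables around it.

Give each row variable three sockets, less one for each adjacent pair check. Join these sockets by a random bijection to the sockets of new inner \emph{triple checks}, which have three sockets each (one of them may have four or five).

Let $\pi$ permute the pair checks at random and the triple checks at random. For each inner check $c$, create a terminal variable joined to $c$ and $\pi(c)$.

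\noindent\textbf{Step 2} (Labels). Give each terminal a random label. Let $m$ be the size of the smallest label class, and delete terminals until all classes have size $m$. The difference between the numbers of present checks and present variables is now the same for all patterns. Cancel it by adding inner nodes to the smaller side. Using a random injection, join each added node to three inner nodes of the core.

\noindent\textbf{Step 3} (Breaking chains). Mark the checks in every $s$th gap. Along each cycle of $\pi$, mark the terminal variables in positions $1,s+1,2s+1,\dots$ Draw random injections from the gap checks to the row variables, and from the terminal variables to the inner checks of the core. Join each marked node to its image.

\noindent\textbf{Step 4} (Coefficients). Give each edge a random coefficient from $\{1,D,\dots,D^{N-1}\}\subset\F_2[D]$. Then add edges one at a time, each joining a random check and a random variable among those that have not yet received such an edge.
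\begin{itemize}
\item The first $\lceil\sqrt{N\nu}\rceil$ edges get random coefficients from the same set, where $\nu=o(N)$ is defined in Lemma \ref{lemall}.
\item The next $n^2$ edges get random nonzero polynomials of degree less than $2n$.
\end{itemize}
Let $H_{\cS}$ be the check-by-variable coefficient matrix of $G_{\cS}$. Keep an outcome in which every $H_{\cS}$ is invertible over $\F_2(D)$ and the cost bound \eqref{eqcost} holds.

\noindent\textbf{Step 5} (Recursion). Replace each polynomial coefficient by parallel edges with monomial coefficients. Make each terminal check inner, and pass its label to a new variable of degree one attached to it with coefficient $1$. Choose a perfect matching for the pattern $\cS_0\triangleq\llbracket1,k\rrbracket$. Multiply the coefficients of all other edges by $D^{K}$, where $K-1$ is the number of checks times the largest exponent in use.

Interpret the variables as binary sequences that vanish at negative times, and $D$ as a unit delay. Each check now expresses a bit of its matched variable as an XOR of strictly earlier bits. Use the variables with labels in $\cS_0$ as inputs, and run this recursion for $L\triangleq N^8$ time steps. This computes a binary parity matrix $A$ with blocks of size $mL$.

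\noindent\textbf{Step 6} (Boundary). Let $\Delta$ be the largest degree of the pattern determinants after Step 5. Add to $A$ a matrix $Z$ over $\F_{2^n}$, given by Lemma \ref{lembound}, that reads only the last $\Delta$ time steps of the inputs and changes only the first $\Delta$ time steps of the parities. Writing field elements as $n$-bit vectors turns $A+Z$ into the parity matrix of a binary code with $w=mLn$.

\subsection{Examples}
\begin{ex}[$q=1/2$]
We have $(\mu,\omega,\beta)=(1,0,1)$. The terminal checks and the terminal variables are the bits $A_i$ and $B_i$ of the introduction.
\end{ex}
\begin{ex}[$q=2/3$]
We have $(\mu,\omega,\beta)=(\frac14,\frac34,\frac12)$. On average, four row variables come with one terminal check, three pair checks, and two triple checks. Six stored bits cost $1+6+6=13$ XORs, and $c(2/3)=13/6$.
\end{ex}
\begin{ex}[$q=6/7$]
We have $(\mu,\omega,\beta)=(0,\frac12,\frac23)$. Six row variables come with three pair checks and four triple checks. Seven stored bits cost $18$ XORs, and $c(6/7)=18/7$.
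\end{ex}

\section{Concluding remarks}\label{secconcl}
For subexponential files and every limiting rate in $(0,1)$, we have found the first-order encoding cost of MDS codes, and of optimal storage schemes with $\tau-z=o(T)$. The converse uses both exact optimality and the bound on the file size. We neither claim nor expect \eqref{eqc} to hold for exponentially long files, or for schemes that only approach \eqref{eqopt}. Our codes are obtained by the probabilistic method, and the exponent in Theorem \ref{thach} is far from practical. Their decoders are linear, but we have not minimized their gate count. Explicit codes with short blocks, the cost of decoding, and gaps $\tau-z$ proportional to $T$ remain open.

\appendices

\section{Proof of Theorem \ref{thconv}}
For small $\delta$ we have $k,n-k\geq2$. Since $c\leq3$, we may assume $g\leq3nw$. Call a labeled graph \emph{admissible} if it has $w$ terminals of each label, all checks have valence at least two, and every $G_{\cS}$ has a perfect matching.

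Suppose that an admissible graph has $a$ terminal variables and $b$ terminal checks, so that $a+b=nw$. Since $G_{\cS}$ is balanced, the number of variables minus the number of checks is $kw-b$. Hence
\begin{align}\label{eqXY}
Y-X=a-b-2(kw-b)=(n-2k)w.
\end{align}

\subsection{From circuits to graphs}
\begin{lem}\label{lemnormal}
There is an admissible graph with $X\leq g$ in which every node has valence at least three.
\end{lem}
\begin{proof}
Absorb negations and constants into the gates. Create an inner variable for each input and each gate. For each gate, create an inner check joined to its two arguments and its result. For each output bit, create a terminal check joined to the variable that carries it. Then $X=g$.

The outputs in $\cS$ determine the $kw$ inputs, so no set of fewer than $kw$ circuit nodes separates them from the inputs. By Menger's theorem, there are $kw$ disjoint paths from the inputs to these outputs. Match each variable on a path to the check of the next gate on the path, or to the terminal check at its end. Match every other gate variable to its own check. This is a perfect matching of $G_{\cS}$.

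Now take an admissible graph with $X\leq g$ and as few nodes as possible. No node is isolated, since each is present in some pattern. An inner variable of degree one is always matched to its neighbor, which must therefore be inner. Both could be deleted without increasing $X$. So all valences are at least two. Suppose that $d(v)=2$, where $v$ is on either side.

\emph{Case 1: $v$ is a terminal.} Its only neighbor $u$ is inner, since otherwise $v$ is present and $u$ absent in some pattern (here we use $k,n-k\geq2$). Delete $v$ and give its label to $u$. Then $u$ is absent exactly when it used to be matched to $v$.

\emph{Case 2: $v$ is inner with distinct neighbors $u,u'$.} They are not both terminals, since both would be absent in some pattern. Delete $v$ and merge $u$ with $u'$, keeping the label if there is one. Removing the edge at $v$ from a perfect matching gives a perfect matching of the new graph.

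\emph{Case 3: $v$ is inner with two edges to $u$.} Then $u$ is inner and always matched to $v$. If $u$ has degree two, delete both. Otherwise, move one of the two edges from $u$ to another node on the same side, and apply Case 2.

Each case preserves admissibility and $X+Y$, hence $X$ by \eqref{eqXY}, and removes a node. This contradicts minimality.
\end{proof}

\subsection{Small dense subgraphs}
The following fact is standard.
\begin{lem}\label{lemdense}
Let $B,X\geq2$ be integers. If a multigraph has at most $X$ edges, and its edges outnumber its vertices by more than $X/B$, then it has a subgraph with $O(B\log X)$ edges and fewer vertices than edges.
\end{lem}
\begin{proof}
Repeatedly delete vertices of degree at most one, components that are cycles, and paths of $B$ vertices of degree two with their $B+1$ edges. Only the last operation lowers the excess of edges over vertices. It does so by one, at most $X/(B+1)$ times, so a nonempty graph remains.

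Suppress its vertices of degree two. Now all degrees are at least three, and each edge stands for at most $B$ original edges. A breadth-first search meets two non-tree edges within depth $\log X+2$, since otherwise some branch at the root doubles at every level. Take these two edges and the tree paths from their ends to the root.
\end{proof}

Fix the graph of Lemma \ref{lemnormal}. It has at most $X$ checks. Let $V$ be the number of inner variables, let $h(c)$ be the number of edges from a check $c$ to inner variables, and define
\[ \Phi\triangleq V+\sum_{c}(h(c)-3). \]

\begin{lem}\label{lemphi}
Fix an integer $B\geq2$. If $(\log X)/k$ is small enough in terms of $B$, then $\Phi\geq-6X/(B-1)$.
\end{lem}
\begin{proof}
A set $\cZ$ of checks of total valence at most $k$ contains or touches at most $k$ terminals. Choose a pattern that contains their labels. In this pattern, $\cZ$ is present and has only inner neighbors. Therefore,
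\begin{align}\label{eqhall}
\cZ\text{ has at least }|\cZ|\text{ inner neighbors.}
\end{align}

Call a check \emph{light} if its valence is at most $B$. At most $X/(B-1)$ checks are not light. We remove nodes in rounds, updating $V$ and $h$ as we go. In one round, take every remaining inner variable $v$ that is adjacent to a light check with $h=1$, and remove it together with one such check $c_v$. Removing this pair changes $\Phi$ by $2-d(v)<0$, so it suffices to bound $\Phi$ after any number of rounds. One of the first $B$ rounds removes at most $X/B$ pairs. Stop just before it.

Let $\cZ$ be a set of at most $k/B^{B+1}$ remaining light checks. Enlarge it by repeatedly adding $c_v$ for each removed variable $v$ adjacent to a member. The other inner neighbors of $c_v$ were removed in earlier rounds than $v$. So the enlarged set has at most $B^B|\cZ|$ checks, all light, and satisfies \eqref{eqhall}. Its removed inner neighbors are in bijection with the added checks. Hence $\cZ$ has at least $|\cZ|$ \emph{remaining} inner neighbors.

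This has three consequences for the remaining light checks.
\begin{itemize}
\item None has $h=0$.
\item Those with $h=1$ have distinct remaining inner neighbors, so there are at most $X/B$ of them.
\item At most $V+X/B$ have $h=2$. Otherwise, view them as edges on the $V$ remaining inner variables. Lemma \ref{lemdense} gives a set $\cZ$ of $O(B\log X)\leq k/B^{B+1}$ of them with fewer than $|\cZ|$ remaining inner neighbors.
\end{itemize}
Thus $\Phi\geq-X/B-2X/B-3X/(B-1)$.
\end{proof}

\subsection{Counting}
Let $E\triangleq\sum_c(d(c)-h(c))$ in the full graph. Terminal variables have degree at least two, so $E\geq2a+b=nw+a$. By definition,
\begin{align*}
X&=E+\textstyle\sum_c(h(c)-2),\\
Y&=E-nw+\textstyle\sum_ch(c)-2V.
\end{align*}
Hence $3X-Y=2E+nw+2\Phi$, and \eqref{eqXY} gives
\begin{align}\label{eqlow1}
X\geq(2n-k)w+a+\Phi.
\end{align}
Exchanging variables with checks, and patterns with their complements, gives an admissible graph for the parameters $(n,n-k,w)$ in which all valences are at least three. For this graph, \eqref{eqlow1} reads $Y\geq(n+k)w+b+\Phi'$, that is,
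\begin{align}\label{eqlow2}
X\geq3kw+b+\Phi'.
\end{align}
We have $X,Y\leq4nw$. Choosing $B$ large and then $\delta$ small, Lemma \ref{lemphi} gives $\Phi,\Phi'\geq-\epsilon nw$. The first and third terms of \eqref{eqc} now follow from \eqref{eqlow1} and \eqref{eqlow2}. The second follows from their average, since $a+b=nw$.

\section{Proof of Theorem \ref{thach}}
Assume first that $q\geq1/2$. Implied constants may depend on $q$ and $s$, and ``w.h.p.'' means with probability tending to one. We show that all the graphs $G_{\cS}$ have almost perfect matchings, that Step 4 makes all the $H_{\cS}$ invertible, and that Steps 5 and 6 give an MDS code.

\subsection{Matchings and messages}
Fix a pattern, and consider the present part of the core before any terminal is deleted in Step 2. Terminals are present independently, with probability tending to $q$ for checks and $p$ for variables. Degrees are bounded. As usual for random bijections, the neighborhood of a random node converges in law to a random tree, obtained by drawing gaps, sockets, and labels independently as they are met. The \emph{density} of a class of nodes of this tree is its probability at the root, scaled so that the row variables have density one.

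The next lemma is an adaptation of the argument of \cite{bls}.

\begin{lem}\label{lembls}
There are messages in $\{0,1\}$ on the directed edges of the limit tree, each a measurable function of the subtree behind the edge, with the following properties.
\begin{itemize}
\item A variable sends $1$ if and only if it receives $1$ on all its other edges.
\item A check sends $1$ if and only if it receives $1$ on some other edge.
\item Let $\cU$ be the variables that receive only ones, and $\cW$ the checks that receive at least two ones. Let $\Xi$ be the density of $\cU$ minus that of $\cW$. Then a maximum matching misses at most $\Xi N+o(N)$ variables in expectation.
\end{itemize}
\end{lem}
\begin{proof}
For $\epsilon>0$, consider the equations
\[ P_{vc}=\frac1{1+\sum_{c'\neq c}Q_{c'v}},\qquad Q_{cv}=\frac1{\epsilon+\sum_{v'\neq v}P_{v'c}}, \]
where the sums run over neighbors. Starting from $P\equiv1$, the iterates of $P$ decrease to a solution. This solution is nondecreasing in $\epsilon$ and depends only on the subtree behind each edge. It satisfies
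\begin{align}\label{eqfrac}
\frac{Q_{cv}}{1+\sum_{c'}Q_{c'v}}=\frac{P_{vc}Q_{cv}}{1+P_{vc}Q_{cv}}=\frac{P_{vc}}{\epsilon+\sum_{v'}P_{v'c}},
\end{align}
so these edge weights form a fractional matching of the tree.

On the finite graph, run $j$ iterations and give each edge the smaller of the two outer expressions in \eqref{eqfrac}. This is a fractional matching, and in a bipartite graph some matching is at least as large. Let $N\to\infty$ and then $j\to\infty$. The expected number of missed variables, divided by $N$, is asymptotically at most the density of the weight that \eqref{eqfrac} leaves uncovered at variables.

Now let $\epsilon\downarrow0$. Let $v$ send $1$ to $c$ if $\lim P_{vc}>0$, and let $c$ send $1$ to $v$ if $\lim Q_{cv}<\infty$. The first two properties follow from the equations. The uncovered weight $1/(1+\sum_cQ_{cv})$ tends to zero for $v\notin\cU$. At $c\in\cW$, the total weight on the edges that bring a $1$ tends to one, and the variables on these edges belong to $\cU$. Counting this weight from both ends shows that the uncovered weight has limiting density at most $\Xi$.
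\end{proof}

We now compute $\Xi$. Define the following probabilities:
\begin{itemize}
\item $y$, that a triple check sends $1$ to a row variable;
\item $\zeta$, that a row variable sends $0$ to a triple check;
\item $x=1-u$, that a row variable sends $1$ to a pair check.
\end{itemize}
By symmetry, $x$ is the same in both directions along the row. Messages from disjoint branches are independent, given the types of the edges.

For an inner check, let $\kappa$ and $\kappa_1$ be the probabilities that it receives no $1$, respectively exactly one $1$, from the row. These are $(u^2,2ux)$ for a pair check and $(\zeta^3,3\zeta^2(1-\zeta))$ for a triple check. Let $t$ be the probability that a given one of its two terminal variables is absent or sends it $0$. Then $t=q+p\kappa t$, so $t=q/(1-p\kappa)$. The check and the terminal variable created for it contribute to $\Xi$ the amount
\begin{align*}
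&p(1-\kappa t)^2-\big[1-\kappa t^2-2\kappa t(1-t)-\kappa_1t^2\big]\\
&\qquad=\kappa_1t^2-t(1-\kappa),
\end{align*}
where we used $p(1-\kappa t)=1-t$. From now on, $t\triangleq q/(1-pu^2)$ is the value for pair checks. Define
\[ f(\zeta)\triangleq\frac{q^2\zeta^3}{1-p\zeta^3},\qquad \varphi(\zeta)\triangleq\frac{f'(\zeta)}3=\frac{q^2\zeta^2}{(1-p\zeta^3)^2}. \]
The rule at a triple check gives $y=1-\varphi(\zeta)$.

A row variable has one central socket. On each side, it has either a pair check, or a socket and possibly a terminal check. Let $\sigma$ be the probability that all messages from one side equal $1$. A row variable sends $1$ to a terminal check with probability $y^2\sigma$, so
\begin{align}
x&=y\sigma,\nonumber\\
\sigma&=\omega(1-t^2u)+(1-\omega-\mu q)y+\mu qxy^2.\label{eqsigma}
\end{align}
Adding the contributions of all node types gives
\begin{align}
\Xi&=\Lambda+\beta\big[f(\zeta)+3(1-y)(1-\zeta)-q\big],\label{eqXi}\\
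\Lambda&\triangleq x\sigma-\mu qx^2y^2+\omega\big[2uxt^2-t(1-u^2)\big].\nonumber
\end{align}

\subsection{Proof that $\Xi\leq0$}
\begin{lem}\label{lemLambda}
$\Lambda\leq\beta f(y)$.
\end{lem}
\begin{proof}
If $x=0$, then $\Lambda=0$. Otherwise $x,y>0$. Writing $x\sigma=2x\sigma-x^2/y$ and using \eqref{eqsigma},
\begin{align*}
\Lambda={}&\omega\big[2x-t(1-u^2)\big]+2(1-\omega-\mu q)xy\\
&+\mu qx^2y^2-x^2/y.
\end{align*}
Also $f(y)\geq2qxy+px^2y^2-x^2/y$, because $f(y)$ is the maximum of the right-hand side over $x$. Define
\begin{align*}
\eta&\triangleq1-y, & J&\triangleq\frac1\theta\Big(1+\frac{2\eta}{3qy}\Big),\\
U&\triangleq u/x, & W&\triangleq\frac1{t(1-u^2)}=\theta+\frac1{1-u^2}.
\end{align*}
Then
\begin{align*}
&\Lambda-\beta f(y)\\
&\stackrel{(a)}{\leq}\omega\Big[2x-t(1-u^2)-2pxy+\big(p-\tfrac13\big)x^2y^2-\frac{2x^2}{3y}\Big]\\
&\stackrel{(b)}{=}\omega x^2\Big[(1+2U)(q-t)+2p\eta U-\eta^2\Big(q+\frac{2\eta}{3y}\Big)\Big]\\
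&\stackrel{(c)}{=}-\omega px^2\big[J\eta^2-2\eta U+U^2/W\big],
\end{align*}
where $(a)$ holds by \eqref{eqpar} and \eqref{eqbal}; $(b)$ holds because $2x=x^2+1-u^2$, $1/x=1+U$, $(1-u^2)/x^2=1+2U$, and $y^3-3y+2=\eta^2(2+y)$; and $(c)$ holds because $t-q=pu^2t$. It remains to prove
\begin{align}\label{eqgoal}
2\eta U-U^2/W\leq J\eta^2.
\end{align}
We will use $W=1+\theta+Uu/(1+u)\leq1+\theta+U/2$.

\emph{Case 1: $\theta\leq3/5$.} Let $b\triangleq2/(1+\sqrt y)$, so that $2b-b^2\eta/2=2$. Then
\[ U^2/W\geq2b\eta U-b^2\eta^2W\geq2\eta U-b^2(1+\theta)\eta^2. \]
Since $b^2\leq y^{-1/2}\leq1+\eta/(2y)$ and $1+\theta\leq1/\theta$, we have $b^2(1+\theta)\leq J$, which gives \eqref{eqgoal}.

\emph{Case 2: $\theta>3/5$.} If $U\geq2\eta W$, then \eqref{eqgoal} is trivial. Otherwise, its left-hand side is
\[ \frac UW(2\eta W-U)\leq2\eta\big(2(1+\theta)\eta-yU\big). \]
As $J\geq1/\theta$, it suffices that $yU\geq(2+2\theta-\frac1{2\theta})\eta$, that is, $pyU\geq(2\theta-q/2)\eta$. Since $q\geq1/2$, this follows from
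\begin{align}\label{eqgoal2}
pyU\geq\big(2\theta-\tfrac14\big)\eta.
\end{align}
Divide \eqref{eqsigma} by $x$, and use $\mu+\omega=1$, $t\geq q$, and $y^2\leq y$:
\[ 1/y\leq1-\mu\eta+pU\big(\omega(1+q)+\mu y\big). \]
Here $\omega=\frac32(1-\theta)$ and $q<5/8$, so $\omega(1+q)\leq\frac52(1-\theta)$ and
\[ pyU\big(\tfrac52(1-\theta)+\mu y\big)\geq\eta(1+\mu y). \]
Thus \eqref{eqgoal2} holds provided that
\[ \big(2\theta-\tfrac14\big)\big(\tfrac52(1-\theta)+\mu y\big)\leq1+\mu y. \]
This condition is affine in $y$. At $y=0$, it holds because $5(\theta-\frac18)(1-\theta)\leq245/256$. At $y=1$, it reads $2\theta^2-\frac{11}4\theta+1\geq0$, and this quadratic has no real root.
\end{proof}

By \eqref{eqXi} and Lemma \ref{lemLambda}, $\Xi\leq\beta\Psi(\zeta)$, where
\[ \Psi(\zeta)\triangleq f(1-\varphi(\zeta))+f(\zeta)+3\varphi(\zeta)(1-\zeta)-q. \]

\begin{lem}
$\Psi\leq0$ on $[0,1]$.
\end{lem}
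\begin{proof}
We have $\Psi(0)=\Psi(1)=0$ and, with $y=1-\varphi(\zeta)$,
\[ \Psi'(\zeta)=3\varphi'(\zeta)\big[1-\zeta-\varphi(y)\big]. \]
On $(0,1)$, define $\psi(\zeta)\triangleq\frac{(1-\zeta)\varphi(\zeta)}{\zeta(1-\varphi(\zeta))}$. Then
\begin{align*}
q^2/\psi(\zeta)&=(1+p\zeta+p\zeta^2)(1+q\zeta-p\zeta^3)/\zeta\\
&=1/\zeta+1+(1-q^2)\zeta-p^2(\zeta^2+\zeta^3+\zeta^4),
\end{align*}
which is strictly decreasing, so $\psi$ is strictly increasing. Moreover,
\[ \frac{\varphi(y)}{1-\varphi(y)}=\frac{\psi(y)}{\psi(\zeta)}\cdot\frac{1-\zeta}{\zeta}. \]
Hence $\Psi'$ has the sign of $\zeta-y$, which increases with $\zeta$. So $\Psi$ first decreases and then increases.
\end{proof}

\begin{lem}\label{lemall}
There is a deterministic $\nu=o(N)$, with $\nu\geq n$, such that w.h.p., after Step 3, every $G_{\cS}$ has a matching that misses at most $\nu$ nodes on each side.
\end{lem}
\begin{proof}
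By \eqref{eqbal}, the two sides of the present core have the same density. Since $\Xi\leq0$, Lemma \ref{lembls} shows that a maximum matching misses $o(N)$ nodes in expectation. By Markov's inequality, w.h.p. this is also true of the conditional expectation given the unlabeled core, which does not depend on $\cS$.

Changing one label changes the number of missed nodes by at most one. By the bounded differences inequality, a deviation of $N^{3/4}$ has probability $e^{-\Omega(\sqrt N)}=e^{-\Omega(n^2)}$. A union bound covers the at most $2^n$ patterns.

Finally, w.h.p. all label classes have size $(1+o(1))N/(qn)$. So Step 2 deletes and adds only $o(N)$ nodes. Step 3 only adds edges.
\end{proof}

\subsection{Invertibility for all patterns}
Let $\gamma\triangleq1/(6s)$. For a constant $\delta>0$, call a graph \emph{sparse} if every set of $j\leq\delta N$ nodes spans at most $(1+\gamma)j$ edges.

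\begin{lem}\label{lemsparse}
For small enough $\delta$, the graph at the end of Step 4 is sparse w.h.p.
\end{lem}
\begin{proof}
Condition on typical gaps and labels. Include the edges of Step 3 for all nodes, marked or not. The row edges, and the edge from each inner check to the terminal variable created for it, form a fixed forest of bounded degree. All other edges come from a bounded number of random injections into sets of size $\Theta(N)$. So any given multiset of $i$ node pairs occurs among them with probability at most $(C/N)^i$, for a constant $C$.

If the graph is not sparse, then some connected set of $j\leq\delta N$ nodes has a spanning tree and $i\triangleq\lfloor\gamma j\rfloor+2$ further edges. Choose the tree to contain all fixed edges of the set, so that the further edges are random ones. Give fixed edges weight one and possible random edges weight $C/N$. The total weight at a node is bounded, and there are fewer than $4^j$ shapes of rooted trees. So the trees with $j$ nodes have total weight at most $NC_1^j$. There are at most $\binom{j^2+i-1}{i}\leq(C_2j)^i$ choices of further edges. As $j\leq i/\gamma$, the failure probability is at most
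\[ \sum_{j\leq\delta N}N\Big(\frac{C_3j}N\Big)^{\lfloor\gamma j\rfloor+2}\leq\frac{C_3^2}N\sum_{j\geq1}j^2(C_3\delta)^{\lfloor\gamma j\rfloor}, \]
which tends to zero if $C_3\delta<1$.
\end{proof}

\begin{lem}\label{lemkernel}
Consider any moment of Step 4 at which all edges have coefficients and the graph is sparse. Then every nonzero vector in the left or right kernel of any $H_{\cS}$ has $\Omega(N)$ nonzero entries.
\end{lem}
\begin{proof}
Consider the subgraph of $G_{\cS}$ formed by the support of the vector, the edges at the support, and their other ends. Coefficients are nonzero, so each of these other ends has degree at least two in the subgraph. A node of the support has degree at least three, unless it is an unmarked terminal variable or an unmarked gap check. In that case, it has at least its two core edges to inner nodes.

By Step 3, a path of nodes of degree two therefore has fewer than $2s$ nodes, and such nodes form no cycle. Let the subgraph have $e$ edges. Suppressing the nodes of degree two leaves at least $e/(2s)$ edges and minimum degree three. So the edges outnumber the nodes by at least $e/(6s)$, and by sparsity there are more than $\delta N$ nodes. Degrees are bounded, so the support has size $\Omega(N)$.
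\end{proof}

\begin{lem}
W.h.p., all $H_{\cS}$ are invertible after Step 4.
\end{lem}
\begin{proof}
We work on the events of Lemmas \ref{lemall} and \ref{lemsparse}, and show that a fixed $\cS$ fails on them with probability $o(2^{-n})$.

With independent indeterminates on the edges, the rank equals the matching number, so the nullity is at most $\nu$. Substitute the coefficients one at a time, and then add the new edges. Each operation changes the rank by at most one. A nonzero minor of maximal size is affine in the coefficient being chosen, so at most one value of that coefficient lowers the rank.

There are $O(N)$ operations with monomial coefficients. The probability that $n$ of them lower the rank is at most $\binom{O(N)}{n}N^{-n}=o(2^{-n})$. The probability that one of the last $n^2$ edges lowers it is at most $n^2/(4^n-1)=o(2^{-n})$. Exclude both events.

A new edge raises the rank if its check is in the support of a left kernel vector and its variable is in the support of a right kernel vector. Only $o(N)$ nodes have received earlier new edges. So, by Lemma \ref{lemkernel}, this has conditional probability $\Omega(1)$ whenever the current graph is sparse and $H_{\cS}$ is singular.

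If $H_{\cS}$ stays singular throughout the first batch, then that batch raises the rank at most $\nu+n=o(\sqrt{N\nu})$ times. By a Chernoff bound, this has probability $e^{-\Omega(n^2)}$. Otherwise, the nullity reaches zero and is at most $n$ at the end of the batch. By the same argument, it reaches zero again during the second batch, except with probability $e^{-\Omega(n^2)}$. It then stays zero.
\end{proof}

In the core, terminal, pair, and triple checks have valences $3$, $4$, and $5$, with at most one exception. W.h.p. $\pi$ has $o(N)$ cycles, so Step 3 adds at most $3N/s+o(N)$ edges. Steps 2 and 4 add $o(N)$ edges, even when each polynomial is counted as $2n$ edges. As $nm=(1+o(1))N/q$, \eqref{eqbal} shows that w.h.p. the graph of Step 5 satisfies
\begin{align}\label{eqcost}
X\leq\big(c(q)+3/s+o(1)\big)\,nm.
\end{align}

\subsection{The systematic encoder}
Step 5 keeps all pattern determinants nonzero. Indeed, the new variables of degree one do not change them. If the unmatched edges are multiplied by an indeterminate $D'$, then each determinant is a polynomial in $D$ and $D'$ that is nonzero at $D'=1$ and has degree less than $K$ in $D$. So it is nonzero at $D'=D^K$. We have $K=O(N^2)$ and $\Delta=O(N^3)$.

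\begin{lem}\label{lembound}
There is a matrix $Z$ as in Step 6 such that all square block submatrices of $A+Z$ are invertible.
\end{lem}
\begin{proof}
Run forever, the recursion multiplies the inputs by a matrix $G(D)$ of power series, and $A$ is this map modulo $D^L$. Let $\mathcal I$ and $\mathcal J$ be sets of parity blocks and input blocks of equal size. Cramer's rule for the pattern $(\cS_0\setminus\mathcal J)\cup\mathcal I$ shows that $G_{\mathcal{IJ}}$ is invertible, and that $D^\Delta G_{\mathcal{IJ}}^{-1}$ is a matrix of power series.

So right kernel vectors of $A_{\mathcal{IJ}}$ are supported on the last $\Delta$ time steps. By transposition and time reversal, left kernel vectors are supported on the first $\Delta$ time steps. Hence the columns of $A_{\mathcal{IJ}}$ that $Z$ may not touch are independent, and so are the rows that it may not touch. Extend these two sets to a column basis and a row basis, which meet in an invertible submatrix.

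Fill the permitted entries of $Z$ with indeterminates. The remaining rows and columns can be paired through permitted entries, and the product of these entries has a nonzero coefficient in $\det(A+Z)_{\mathcal{IJ}}$. The product of all these determinants is thus a nonzero polynomial, of degree at most $\binom nk<2^n$ in each indeterminate. It does not vanish identically on $\F_{2^n}$.
\end{proof}

The matrix $A$ is binary, so it acts separately on the $n$ coordinates of the field elements and costs at most $nLX$ XORs. The matrix $Z$ costs $O((n^2m\Delta)^2)=O(n^2N^8)=o(nw)$ XORs. By \eqref{eqcost},
\[ g\leq\big(c(q)+3/s+o(1)\big)nw, \]
and $w=mLn=O(n^{36})$. Letting $s$ grow slowly with $n$ proves the theorem for $q\geq1/2$.

For $q<1/2$, take the code of dimension $n-k$ and transpose its parity matrix, which remains block MDS. We use the transposition principle (see, e.g., \cite{js}): if a binary matrix with $a$ columns, $b$ rows, and no zero row or column is computed with $g$ XORs, then its transpose can be computed with $g+b-a$ XORs. The cost per stored bit therefore tends to at most $c(1-q)+2q-1=c(q)$.

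\section{Proof of Theorem \ref{thstor}}
Let $\ell\triangleq\tau-z$. By \eqref{eqopt}, $\Gamma|F|=c(\tau/T)\,T\lambda$.

\emph{Converse}: The encoder of an optimal scheme has $|F|+\rho=\tau\lambda$ input bits. We show that $H(M_{\cS})=\tau\lambda$ whenever $|\cS|=\tau$. If $\lambda=|F|/\tau$, this follows from \eqref{eqdec}. Otherwise, for $\mathcal B\subseteq\cS$ with $|\mathcal B|=\ell$,
\begin{align*}
H(M_{\mathcal B}|M_{\cS\setminus\mathcal B})&\stackrel{(a)}{\geq}H(F|M_{\cS\setminus\mathcal B})\\
&\stackrel{(b)}{\geq}(1-\alpha)|F|\stackrel{(c)}{=}\ell\lambda,
\end{align*}
where $(a)$ holds by \eqref{eqdec}, $(b)$ by \eqref{eqpriv}, and $(c)$ by \eqref{eqopt}. So each share in $\cS$ is uniform given the others, as claimed. Any $\tau$ shares thus determine $(F,R)$, and the scheme is a $(T,\tau,\lambda)$ MDS code. Since $\log(T\lambda)=o(T)$, Theorem \ref{thconv} applies.

\emph{Achievability}: Apply Theorem \ref{thach} with $n=T+\ell$ and $k=\tau$, so that $k/n\to q$. Use a bounded number of copies of the code in parallel, so that the block size $\lambda$ corresponds to an integer $|F|$ in \eqref{eqopt}. This is possible because $\alpha$ is a fixed rational number, and it gives $|F|\leq\tau\lambda\leq T^{O(1)}$.

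Encode $F\Vert R$, discard the first $\ell$ blocks, and store the other $T$ blocks. Then \eqref{eqdec} holds by the MDS property. The discarded blocks are part of $F$, because $\ell\lambda\leq|F|$. They are uniform and independent of any $z$ shares, because any $\tau$ blocks are jointly uniform. Hence, for $|\cS|\leq z$,
\[ I(F;M_{\cS})\leq|F|-\ell\lambda\leq\alpha|F|. \]
The number of XOR gates is at most $(c(q)+o(1))(T+\ell)\lambda=(1+o(1))\Gamma|F|$.

\end{document}
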